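\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,times}
\usepackage[margin=1.1in]{geometry}
\usepackage[round]{natbib}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{algo}{Algorithm}[section]
\newenvironment{proof}{\par\noindent\textit{Proof.} }{\hfill$\square$\par\medskip}

\newcommand{\mE}{\mathbb{E}}
\newcommand{\mP}{\mathbb{P}}
\newcommand{\mR}{\mathbb{R}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\TV}{d_{TV}}
\newcommand{\HC}{\mathrm{HC}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\var}{Var}
\DeclareMathOperator{\im}{Im}

\begin{document}
\allowdisplaybreaks

\title{A white noise equivalent for weak mean differences\\ under an unknown, randomly rotated covariance}
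\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study inference on the difference between the means of two Gaussian populations with an unknown common covariance $\Sigma$, when the dimension $p$ is proportional to the sample size. The eigenvalues of $\Sigma$ are bounded away from zero and infinity, and the scaled mean difference is written as $b(\Sigma)\theta$ for a given positive continuous function $b$. If the eigenvectors of $\Sigma$ are Haar distributed, the problem is shown to be asymptotically equivalent, in the sense of Le Cam, to observing $\theta$ in Gaussian white noise, on every ball $\|\theta\|^2=o(\sqrt p)$. Regularized Hotelling tests have trivial power in this range, and the range cannot be enlarged in general. The precision of the white noise converges to an explicit functional $J$ of $b$, the limiting spectrum and the aspect ratio. For polynomial $b$, the reduction to white noise can be carried out without knowing the spectrum. For signals with a random sparse support, we show that the minimax detection boundary over all covariance matrices with a given spectrum is the Ingster--Donoho--Jin boundary divided by $J$. It is attained by a data-driven test whose level is valid in finite samples.
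\end{abstract}

\section{Introduction}

This paper concerns the comparison of the means of two Gaussian populations whose common covariance matrix $\Sigma$ is unknown and whose dimension $p$ is of the same order as the total sample size $n$. Hotelling's $T^2$ loses power in this regime \citep{BS96}, and a successful remedy is to add a ridge to the sample covariance matrix \citep{CPPW11}. \citet{LAPPW} analyzed the resulting regularized Hotelling's $T^2$ (RHT) test under alternatives that can be written as
\begin{equation}\label{eq:alt}
(n_1n_2/n)^{1/2}(\mu_1-\mu_2)=B\theta .
\end{equation}
Their tuning procedure takes $B$ to be a function of $\Sigma$, which tilts the mean difference towards some eigenspaces. The vector $\theta$ carries any structure tied to the coordinates, such as sparsity. Nonlinear regularizations were studied later by \citet{LAP20} and \citet{RL25}.

All these statistics are quadratic forms in the mean difference, and they need $\|\theta\|^2$ to be at least of order $\sqrt p$. Weaker signals can be found only by using the structure of $\theta$. In white noise this is well understood. Sharp thresholds are known for sparse vectors \citep{Ing97,DJ04}, clusters \citep{ACD11}, submatrices \citep{BI13} and variable selection \citep{BNST18}. For correlated noise, sharp results have mostly required that the dependence be known \citep{HJ10,ITV10,KG21}, or structured enough for $\Sigma^{-1}$ to be estimated consistently \citep{CLX14,CLZ19}.

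The simulations of \citet{LAPPW} point to the case that is left open. In their dense covariance model, the eigenvectors of $\Sigma$ are drawn from the Haar measure. Then $\Sigma^{-1}$ cannot be estimated consistently, and they found that sparsity of the mean difference was no longer enough for the test of \citet{CLX14} to do best. This raises the question of how much information about a structured $\theta$ the data contain, and how it can be extracted. We answer it for eigenvalues bounded away from zero and infinity and $B=b(\Sigma)$ with $b$ positive and continuous.

The first contribution is an equivalence theorem, of the kind known for nonparametric regression \citep{BL96}. With Haar eigenvectors, the Le Cam distance on the ball $\|\theta\|\le R$ between the two-sample experiment and the white noise experiment $y\sim\cN(\theta,J_p^{-1}I_p)$ is at most $CRp^{-1/4}$, for a number $J_p$ that does not depend on $\theta$. Hence, for $R^2=o(\sqrt p)$, every decision problem with bounded loss has asymptotically the same solution in both experiments. The limit $J$ of $J_p$ is computed explicitly. It is strictly smaller than the average information available with known $\Sigma$, unless $b(\tau)$ is proportional to $\tau$ on the limiting spectrum. The radius $p^{1/4}$ is sharp in general.

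The second contribution is a procedure that, for polynomial $b$, produces the white noise observation without knowledge of the spectrum. Methods designed for independent noise can be applied to its output.

The final contribution is the sharp minimax boundary for detecting a signal with random sparse support, where the worst case is taken over all matrices $\Sigma$ with a given spectrum. No randomness of the eigenvectors is assumed here. The Haar measure turns out to be least favorable, and one test attains the boundary for every eigenbasis.

For $B=I_p$, the constant $J$ is the largest signal-to-noise ratio of a linear filter obtained by shrinking sample eigenvalues. That optimization was solved by \citet{LW17} for portfolios and by \citet{RMH21} for detecting a signal of known direction, building on \citet{LP11}. Those results compare shrinkage estimators with each other. What is new here, to our knowledge, is that the filtered mean difference is asymptotically \emph{sufficient}, and that it is close to white noise in total variation as a $p$-dimensional vector. These two facts give optimality among all procedures.

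Section~\ref{sec:equiv} states the equivalence theorem and identifies $J$. Section~\ref{sec:adapt} presents the data-driven procedures and the sparse boundary. Limitations are discussed in Section~\ref{sec:disc}. Section~\ref{sec:proofs} contains the proofs, which use some technical tools from the Appendix.

\section{Equivalence with white noise}\label{sec:equiv}

\subsection{The two-sample experiment}

Let $X_{ij}\sim\cN(\mu_i,\Sigma)$, $j=1,\dots,n_i$, $i=1,2$, be independent, with $n=n_1+n_2$. Put $x=(n_1n_2/n)^{1/2}(\bar X_1-\bar X_2)$. An orthogonal transformation of the observations produces $x$, a multiple of the grand mean, and $n-2$ centered residuals. Under \eqref{eq:alt} the data can therefore be taken to be the matrix $Z=(x,z_1,\dots,z_N)$, with independent columns
\[
x\sim\cN(B\theta,\Sigma),\qquad z_1,\dots,z_N\sim\cN(0,\Sigma),\qquad B=b(\Sigma).
\]
Here $N=n-2$ if the grand mean is discarded. If its expectation is known, it supplies one more residual and $N=n-1$. Both cases are covered. Write $S=N^{-1}\sum_jz_jz_j^T$.

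Fix the eigenvalues of $\Sigma$ and let $H_p$ be their empirical distribution. Let $\cO_p$ be the set of all symmetric matrices with these eigenvalues. We use the following conditions.
\begin{itemize}
\item[\textbf{C1}] The eigenvalues lie in a fixed interval $[\tau_-,\tau_+]\subset(0,\infty)$, on which the given function $b$ is continuous and positive.
\item[\textbf{C2}] The ratio $p/N$ lies in a fixed compact subset of $(0,\infty)$.
\item[\textbf{C3}] As $p\to\infty$, $p/N\to\gamma$ and $H_p$ converges weakly to a distribution $H$.
\end{itemize}
Constants $c,C>0$ may change from line to line. Unless further fixed quantities are involved, they depend only on the bounds and the function $b$ in \textbf{C1}--\textbf{C2}.

Let $P_\theta$ be the law of $Z$ when $\Sigma$ is unobserved and uniformly distributed on $\cO_p$, that is, has Haar eigenvectors. Let $\mE_0$ denote expectation over $(\Sigma,Z)$ at $\theta=0$. Define
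\begin{equation}\label{eq:score}
K=B\Sigma^{-1},\qquad Y=Kx,\qquad \bar Y=\mE_0[Y\mid Z],\qquad J_p=p^{-1}\mE_0\|\bar Y\|^2 .
\end{equation}
The vector $\bar Y$ is the score of $(P_\theta)$ at zero, and $J_pI_p$ is the Fisher information there. The eigenvalues of $\mE_0[K\mid Z]$ lie in $[c,C]$, so $\bar Y\ne0$ almost surely and $c\le J_p\le C$.

\subsection{The equivalence theorem}

Let $Q_\theta=\cN(\theta,J_p^{-1}I_p)$. Throughout, $\chi$ denotes the square root of an independent $\chi^2_p$ variable, and $\xi$ an independent $\cN(0,I_p)$ vector. Put $u(Z)=\bar Y/\|\bar Y\|$, and define two Markov kernels, neither of which depends on $\theta$.
\begin{itemize}
\item The kernel $\cK$ maps $Z$ to $y=J_p^{-1/2}\chi\,u(Z)$.
\item The kernel $\cK'$ maps $y$ to $OZ'$. Here $Z'\sim P_0$ is simulated independently, and $O$ is uniform among the orthogonal matrices with $Ou(Z')=y/\|y\|$.
\end{itemize}

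\begin{theorem}\label{thm:main}
Under \textbf{C1}--\textbf{C2}, for all $p\ge2$ and all $\theta\in\mR^p$,
\[
\TV(\cK P_\theta,Q_\theta)+\TV(P_\theta,\cK'Q_\theta)\le C\,\|\theta\|\,p^{-1/4}.
\]
In particular, if $R_p^2=o(\sqrt p)$, the experiments $(P_\theta\colon\|\theta\|\le R_p)$ and $(Q_\theta\colon\|\theta\|\le R_p)$ are asymptotically equivalent.
\end{theorem}

For a loss with values in $[0,1]$, every procedure in one experiment thus has a counterpart in the other whose risk differs by at most $C\|\theta\|p^{-1/4}$. A maximum is at least an average, so white noise lower bounds also apply to the worst case over $\Sigma\in\cO_p$, even for a statistician who knows the spectrum.

\begin{remark}\label{rem:sharp}{\rm
The radius cannot be enlarged in general. Assume \textbf{C3} with $H$ not a point mass, and let $\phi_k=\int\tau^kdH$. Take $B=\Sigma$, so that $\bar Y=x$ and $J_p\to\phi_1$. Let $\theta$ be uniform on the sphere $\|\theta\|^2=a\sqrt p$ with $a>0$. The statistic $\|x\|^2$ is asymptotically normal with variance $2p\phi_2(1+o(1))$, and the alternative shifts it by $a\sqrt p\,\phi_2+o_P(\sqrt p)$. Its limiting power at level $\alpha$ is therefore $\Phi(\Phi^{-1}(\alpha)+a\sqrt{\phi_2/2})$. In white noise, the most powerful test uses $\|y\|^2$ and has limiting power $\Phi(\Phi^{-1}(\alpha)+a\phi_1/\sqrt2)$. This is strictly smaller, so the experiments are not equivalent for any $a>0$.}
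\end{remark}

\subsection{The effective precision}

Under \textbf{C1}--\textbf{C3}, the spectral distribution of $S$ converges to a law $F$, which has a continuous density $F'$ on $(0,\infty)$. Let $m(z)=\gamma\int(t-z)^{-1}dF(t)-(1-\gamma)/z$. It solves $z=-1/m+\gamma\int\tau(1+\tau m)^{-1}dH(\tau)$ and extends continuously from the upper half-plane to $\mR\setminus\{0\}$ \citep{SC95}. For continuous $g$ and $\im z>0$, Theorem~2 of \citet{LP11} states that, almost surely,
\[
p^{-1}\tr\{g(\Sigma)(S-zI_p)^{-1}\}\to-\int\frac{g(\tau)\,dH(\tau)}{z\{1+\tau m(z)\}} .
\]
By Stieltjes inversion and Lemma~\ref{lem:norm}, for every polynomial $f$,
\begin{equation}\label{eq:LP}
p^{-1}\tr\{g(\Sigma)f(S)\}\to\int fg_*\,dF\qquad\text{in probability and in mean}.
\end{equation}
Here $\min g\le g_*\le\max g$ holds $F$-almost everywhere, and
\[
g_*(t)=\frac\gamma t\int\frac{\tau g(\tau)\,dH(\tau)}{|1+\tau m(t)|^2}\quad(t>0),\qquad
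g_*(0)=\frac{\gamma}{\gamma-1}\int\frac{g(\tau)\,dH(\tau)}{1+\tau m(0)}\quad(\gamma>1).
\]
Write $\delta$ for $g_*$ when $g(\tau)=\tau$. This is the Ledoit--P\'ech\'e shrinkage function. It equals $1/(t|m(t)|^2)$ for $F$-almost all $t>0$, and $\delta(0)=1/\{(\gamma-1)m(0)\}$ if $\gamma>1$.

\begin{theorem}\label{thm:J}
Under \textbf{C1}--\textbf{C3},
\[
J_p\to J:=\int\frac{b_*(t)^2}{\delta(t)}\,dF(t).
\]
\end{theorem}

\begin{proposition}\label{prop:J}
Assume \textbf{C1}--\textbf{C3}.

(a) We have $(\int b\,dH)^2/\int\tau\,dH\le J\le\int b(\tau)^2\tau^{-1}dH$. The upper bound is attained if and only if $b(\tau)/\tau$ is constant $H$-almost everywhere.

(b) If $b\equiv1$ and $\gamma\neq1$, then
\[
J=\frac{4\pi^2\gamma^2}{3}\int_0^\infty tF'(t)^3dt+
\begin{cases}(1-\gamma)\int\tau^{-1}dH(\tau),&\gamma<1,\\ (\gamma-1)^2m(0)/\gamma,&\gamma>1.\end{cases}
\]
\end{proposition}

The lower bound in (a) corresponds to using $x$ without any adjustment. The upper bound is the average information per coordinate when $\Sigma$ is known. In (b), the factor $1-\gamma$ is the classical loss from filtering with $S^{-1}$ \citep{RMB74}. For $\gamma<1$ the cubic integral is thus everything that can be gained beyond that filter. It is a weighted form of the free Fisher information of \citet{Voi93}.

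\begin{remark}{\rm
The limiting signal-to-noise ratio of a filter $f(S)x$ is $(\int fb_*dF)^2/\int f^2\delta\,dF$. By the Cauchy--Schwarz inequality, the ridge filter $(S+\lambda I_p)^{-1}x$ behind RHT attains $J$ if and only if $\delta(t)/b_*(t)$ is proportional to $t+\lambda$, $F$-almost everywhere. Linear combinations of ridge filters always approach $J$, because their span is dense in $L^2(F)$.}
\end{remark}

\section{Adaptable procedures}\label{sec:adapt}

\subsection{Data-driven reduction to white noise}

The kernel $\cK$ uses the spectrum and a posterior mean. Both can be avoided by evaluating sample eigenvectors on held-out residuals, an idea due to \citet{ADZ14} and \citet{Lam16}. Let $b(\tau)=\sum_{k=0}^D\pi_k\tau^k$ with $D\ge1$, where $\pi_D=0$ is allowed. Put $\ell=\lfloor N/\log N\rfloor$, and let $N$ be large enough for the following split.

\begin{algo}[Filter]\label{alg:filter}
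\mbox{}
\begin{enumerate}
\item Set aside $D+2$ groups of $\ell$ residuals, and one further residual $z_*$. Let $S_k$ be the average of $zz^T$ over group $k$. Let $S'$ be the same average over the residuals not set aside.
\item Compute an orthonormal eigenbasis $u_1,\dots,u_p$ of $S'$, chosen uniformly at random within its null space.
\item Put $\hat d_i=u_i^TS_1u_i$ and $\hat b_i=\pi_0+\sum_{k=1}^D\pi_k\,u_i^TS_k\cdots S_1u_i$.
\item Put $W=\sum_i(\hat b_i/\hat d_i)u_iu_i^T$ and $\hat t=p^{-1}\sum_i\hat b_i^2/\hat d_i$, and return
\[
\hat y=\frac{\chi}{\sqrt p}\cdot\frac{Wx}{\hat t},\qquad \hat J=\frac{p\,\hat t^{\,2}}{\|Wx\|^2}.
\]
\end{enumerate}
\end{algo}

\begin{theorem}\label{thm:adapt}
Assume \textbf{C1}--\textbf{C3} with $b$ a polynomial, and let $R_p^2=o(\sqrt p)$. Let $J^\circ$ have the law of $\hat J$ under $P_0$. Then $J^\circ\to J$ in probability. Moreover, the total variation distance between the law of $(\hat J,\hat y)$ under $P_\theta$ and the law of $(J^\circ,\theta+\xi/\sqrt{J^\circ})$ tends to zero, uniformly in $\|\theta\|\le R_p$.
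\end{theorem}

In this range, $\hat y$ may therefore be analyzed as if its coordinates were independent normal variables with means $\theta_j$ and known variance $1/\hat J$.

\subsection{The detection boundary for sparse alternatives}

The following prior is the sparse alternative of \citet{LAPPW}, with the amplitude lowered to the critical scale.
\begin{itemize}
\item[\textbf{SA}] For fixed $\eta\in(1/2,1)$ and $r>0$, the coordinates of $\theta$ are independent. Each equals $0$ with probability $1-p^{-\eta}$, and each of $\pm\sqrt{2r\log p}$ with probability $p^{-\eta}/2$.
\end{itemize}
The Ingster--Donoho--Jin boundary is
\[
\rho(\eta)=\begin{cases}\eta-1/2,&1/2<\eta\le3/4,\\(1-\sqrt{1-\eta})^2,&3/4<\eta<1.\end{cases}
\]
Our test is a variant of higher criticism after filtering \citep{DJ04,HJ10}. It is calibrated on held-out residuals, which have exactly the null distribution of $x$.

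\begin{algo}[Sparse test]\label{alg:test}
\mbox{}
\begin{enumerate}
\item Compute $W$ by Algorithm~\ref{alg:filter}, and put $\hat\omega_j^2=(WS_{D+1}W)_{jj}$.
\item For $v\in\mR^p$ and $k=1,\dots,\lceil\log p\rceil$, let $T_k(v)=\#\{j\colon(Wv)_j^2>2k\hat\omega_j^2\}$. Put
\[
\HC(v)=\max_k\big\{T_k(v)^{1/2}-T_k(z_*)^{1/2}\big\}.
\]
\item Return the $p$-value $\hat\alpha=(\ell+1)^{-1}\big[1+\#\{z\text{ in group }D+2\colon\HC(z)\ge\HC(x)\}\big]$.
\end{enumerate}
\end{algo}
If $b$ is not a polynomial, as for $B=\Sigma^{1/2}$, the algorithm is run with polynomials that converge to $b$ uniformly on $[\tau_-,\tau_+]$, sufficiently slowly (see Lemma~\ref{lem:filter}). This uses the bounds in \textbf{C1}--\textbf{C2}, but no other information on the spectrum.

\begin{theorem}\label{thm:sparse}
(a) If $\mu_1=\mu_2$, then $\mP(\hat\alpha\le\alpha)\le\alpha$ for every positive definite $\Sigma$ and every $\alpha\in(0,1)$.

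Now assume \textbf{C1}--\textbf{C3}, and let $\theta$ follow \textbf{SA} under the alternative.

(b) If $rJ>\rho(\eta)$, then $\mP(\hat\alpha\le1/\log p)\to1$ under the alternative, uniformly in $\Sigma\in\cO_p$.

(c) If $rJ<\rho(\eta)$, then every sequence of tests based on the two samples satisfies
\[
\liminf_{p\to\infty}\big\{\sup\mP(\text{type I error})+\sup\mP(\text{type II error})\big\}\ge1,
\]
where the suprema are over $\Sigma\in\cO_p$ and the common location.
\end{theorem}

\section{Discussion}\label{sec:disc}

For weak signals and Haar eigenvectors, the whole effect of not knowing $\Sigma$ is captured by the number $J_p$, whatever the structure of $\theta$ and the purpose of the analysis. In particular, sparsity remains usable when $\Sigma^{-1}$ cannot be estimated, including when $p>n$.

The results have several limitations. The proofs use Gaussian observations and a bounded condition number. Theorems~\ref{thm:main} and~\ref{thm:adapt} average over the eigenvectors, and only the sparse test is shown to succeed for every eigenbasis. The held-out sample sizes were chosen for asymptotic convenience, and finite-sample power has not been studied. Finally, Remark~\ref{rem:sharp} shows that the white noise description can fail when $\|\theta\|^2\asymp\sqrt p$, the scale at which RHT has nontrivial power. The full experiment at that scale is not identified here.

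\section{Proofs of the main results}\label{sec:proofs}

The proof of Theorem~\ref{thm:main} has three parts. First, rotation invariance lets us replace a fixed $\theta$ by a Gaussian one, and the joint law can then be reversed, so that $\theta$ is a noisy observation of the oracle score $Y$. Second, we write $K$ in the sample eigenbasis. Its off-diagonal part has random signs given the data and is invisible in the noise. Third, its diagonal part is nearly a function of the sample eigenvalues. We begin with this last part, which is the main estimate.

Convexity of $\TV$ and the bound $\TV(\cN(a,I_p),\cN(a',I_p))\le\|a-a'\|$ are used without comment.

\subsection{The diagonal of $K$ in the sample eigenbasis}

In this subsection $\theta=0$, $\mE=\mE_0$, and \textbf{C1}--\textbf{C2} hold. Put $M=N+1$, and write
\[
A=M^{-1}ZZ^T=U\,\mathrm{diag}(\lambda_1,\dots,\lambda_p)\,U^T,
\]
where $U$ is a measurable function of $A$. Let $K_{ij}$ and $\Omega_{ij}$ be the entries of $U^TKU$ and $U^T\Sigma^{-1}U$. Given $Z$, the matrix $U^T\Sigma U$ has density proportional to
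\begin{equation}\label{eq:post}
\exp\Big(-\frac M2\sum_i\lambda_i\Omega_{ii}\Big)
\end{equation}
with respect to the uniform law on $\cO_p$. This law depends on $Z$ only through $A$. It is invariant under conjugation by diagonal sign matrices. Let $L$ be the constant of Lemma~\ref{lem:norm}.

\begin{proposition}\label{prop:diag}
For each $h\in[p^{-1/2},1]$ there is a nonrandom $C^1$ function $f$, vanishing on $[L+2,\infty)$, with $|f|\le C$ and $|f'|\le C/h$, such that
\[
\mE\sum_i\lambda_i\{K_{ii}-f(\lambda_i)\}^2\le Cph .
\]
\end{proposition}

\begin{proof}
\emph{Step 1: integration by parts.} Fix $i\ne j$ and conjugate $U^T\Sigma U$ by a rotation in the $(i,j)$ plane. Derivatives at angle zero are $\dot K_{ii}=2K_{ij}=-\dot K_{jj}$ and $\dot K_{ij}=K_{jj}-K_{ii}$, and likewise for $\Omega$. The uniform law is invariant under these rotations. So \eqref{eq:post} gives, for every smooth function $G$ on $\cO_p$,
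\begin{equation}\label{eq:ibp}
\mE[\dot G\mid A]=M(\lambda_i-\lambda_j)\,\mE[G\,\Omega_{ij}\mid A].
\end{equation}
This is a Schwinger--Dyson equation for the orthogonal group; compare \citet{CGM09}. Put $e_i=\mE[\Omega_{ii}\mid A]$ and $\Delta_{ij}=K_{jj}-K_{ii}$. The choices $G=\Omega_{ij}$ and $G=K_{ij}\Delta_{ij}$ give
\begin{align}
e_j-e_i&=M(\lambda_i-\lambda_j)\,\mE[\Omega_{ij}^2\mid A],\label{eq:id1}\\
\mE[\Delta_{ij}^2-4K_{ij}^2\mid A]&=M(\lambda_i-\lambda_j)\,\mE[K_{ij}\Delta_{ij}\Omega_{ij}\mid A].\label{eq:id2}
\end{align}
By \eqref{eq:id1}, $e_i$ is a nonincreasing function of $\lambda_i$. Also $0\le e_i\le1/\tau_-$.

\emph{Step 2: variation within a window.} For $k=0,\dots,\lceil L/h\rceil$, let $I_k=\{i\colon|\lambda_i-kh|<h\}$. Define
\[
o_k=\max_{i,j\in I_k}|e_i-e_j|,\qquad V_k=\min_{a\in\mR}\sum_{i\in I_k}(K_{ii}-a)^2,
\]
both zero if $I_k$ is empty. The windows with $k$ even are disjoint, as are those with $k$ odd. Monotonicity of $e$ therefore yields $\sum_ko_k\le2/\tau_-$.

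In the next display, sums run over ordered pairs $i\neq j$ in $I_k$. Using $\sum_jK_{ij}^2\le\|K\|^2$ and \eqref{eq:id1}, we have
\begin{gather*}
\sum\Delta_{ij}^2=2|I_k|V_k,\qquad\sum K_{ij}^2\le|I_k|\,\|K\|^2,\qquad\sum K_{ij}^2\Delta_{ij}^2\le4\|K\|^2V_k,\\
\sum M^2(\lambda_i-\lambda_j)^2\,\mE[\Omega_{ij}^2\mid A]\le2Mh\,o_k|I_k|^2 .
\end{gather*}
Sum \eqref{eq:id2} over these pairs, apply the Cauchy--Schwarz inequality, and divide by $2|I_k|$. With $v_k=\mE[V_k\mid A]$, this gives $v_k\le2\|K\|^2+\|K\|(2Mh\,o_kv_k)^{1/2}$. Hence $v_k\le\|K\|^2(4+2Mh\,o_k)$, and
\begin{equation}\label{eq:within}
\sum_k\mE V_k\le C(h^{-1}+ph)\le Cph .
\end{equation}

\emph{Step 3: concentration of window averages.} Let $\psi_k(t)=\cos\{\pi(t/h-k)/2\}$ for $|t-kh|<h$, and $\psi_k(t)=0$ otherwise. The functions $\varphi_k=\psi_k^2$ are $C^1$ and sum to one on $[0,L]$. Define
\[
\nu_k=\tr\varphi_k(A),\qquad c_k=\frac{\mE\tr\{K\varphi_k(A)\}}{\mE\nu_k},\qquad\zeta_k=\tr\{(K-c_kI_p)\varphi_k(A)\}.
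\]
Here $\mE\nu_k>0$, since $Z$ has a positive density. Also $0\le c_k\le\|K\|$, $\mE\zeta_k=0$ and $|\zeta_k|\le\|K\|\nu_k$.

Divided differences satisfy $\varphi_k[s,t]=\psi_k[s,t]\{\psi_k(s)+\psi_k(t)\}$ for $s\ne t$. The factor $\psi_k[s,t]$ is bounded in modulus by $\min\{\pi/(2h),|s-t|^{-1}\}$, and it vanishes unless $\min(s,t)\le L+2$. So for $s,t\ge0$, including $s=t$ by continuity,
\[
(s+t)\,\varphi_k[s,t]^2\le Ch^{-2}\{\varphi_k(s)+\varphi_k(t)\}.
\]
The law of $(\zeta_k,\nu_k)$ given $\Sigma$ is the same for all $\Sigma\in\cO_p$. Lemma~\ref{lem:poincare}, applied to $K-c_kI_p$ and to $I_p$, therefore gives
\[
\var\zeta_k+\var\nu_k\le\frac{C}{ph^2}\,\mE\nu_k\le C\,\mE\nu_k .
\]
Split according to whether $\nu_k\ge\mE\nu_k/2$ and use Chebyshev's inequality. With $0/0=0$,
\begin{equation}\label{eq:between}
\mE\frac{\zeta_k^2}{\nu_k}\le\frac{2\var\zeta_k}{\mE\nu_k}+\|K\|^2\,\frac{\mE\nu_k}{2}\cdot\frac{4\var\nu_k}{(\mE\nu_k)^2}\le C .
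\end{equation}

\emph{Step 4: conclusion.} Put $f=\sum_kc_k\varphi_k$, which satisfies the stated bounds. On the event $\|A\|\le L$, convexity and the decomposition of a weighted sum of squares about its mean give
\[
\sum_i\{K_{ii}-f(\lambda_i)\}^2\le\sum_k\sum_i\varphi_k(\lambda_i)(K_{ii}-c_k)^2\le\sum_k\big(V_k+\zeta_k^2/\nu_k\big).
\]
By \eqref{eq:within} and \eqref{eq:between}, the right side has mean at most $Cph$. The event $\|A\|>L$ contributes $O(1)$, by Lemma~\ref{lem:norm}.
\end{proof}

Let $w=U^Tx$, and let $Y^d=U(K_{11}w_1,\dots,K_{pp}w_p)^T$ be the diagonal part of $Y$.

\begin{lemma}\label{lem:shell}
With $h$ and $f$ as in Proposition~\ref{prop:diag}, $\mE\|\bar Y-f(A)x\|^2\le Cph$. Moreover,
\[
\mE\sum_iw_i^4\le Cp,\qquad\mE\big\|Y^d-\sqrt{pJ_p}\,u(Z)\big\|^2\le C\sqrt p .
\]
\end{lemma}

\begin{proof}
Multiplying $Z$ on the right by an orthogonal matrix preserves $A$ and the law of $(\Sigma,Z)$. So $(\Sigma,A,x)$ has the law of $(\Sigma,A,Zv)$, where $v$ is an independent uniform unit vector in $\mR^M$. It follows that $\mE[w_i^2\mid\Sigma,A]=\lambda_i$ and $\mE[w_i^4\mid\Sigma,A]\le3\lambda_i^2$. This proves the fourth moment bound.

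Sign invariance of \eqref{eq:post} gives $\bar Y=\mE[Y^d\mid Z]$. Therefore
\begin{equation}\label{eq:pyth}
\mE\|Y^d-\bar Y\|^2+\mE\|\bar Y-f(A)x\|^2=\mE\sum_i\lambda_i\{K_{ii}-f(\lambda_i)\}^2\le Cph .
\end{equation}

Now take $h=p^{-1/2}$. By the representation $Zv$, given $A$, the variable $\|f(A)x\|^2$ has mean $\tr\{Af(A)^2\}$ and variance at most $2\tr\{A^2f(A)^4\}\le Cp$. By Lemma~\ref{lem:poincare}, $\var\tr\{Af(A)^2\}\le Ch^{-2}=Cp$. Thus $\var\|f(A)x\|^2\le Cp$. The inequality $(\sqrt s-\sqrt t)^2\le|s-t|$ then gives $\var\|f(A)x\|\le C\sqrt p$, and \eqref{eq:pyth} gives $\var\|\bar Y\|\le C\sqrt p$. Since $pJ_p=\mE\|\bar Y\|^2$,
\[
\mE\big\|\bar Y-\sqrt{pJ_p}\,u(Z)\big\|^2=\mE\big(\|\bar Y\|-\sqrt{pJ_p}\big)^2\le2\var\|\bar Y\|\le C\sqrt p .
\]
Combining this with \eqref{eq:pyth} proves the last claim.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}

\begin{lemma}\label{lem:reverse}
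Let $\Sigma$ and $B$ be fixed commuting positive definite matrices, let $z\sim\cN(0,\Sigma)$, and let $\sigma>0$. The laws of $(\theta,x)$ defined by
\[
\text{(i)}\quad\theta=\sigma\xi,\quad x=B\theta+z,\qquad\qquad\text{(ii)}\quad x=z,\quad\theta=\sigma^2B\Sigma^{-1}x+\sigma\xi
\]
are within $\sigma^2\|B^2\Sigma^{-1}\|_F/2$ in total variation.
\end{lemma}

\begin{proof}
In a common eigenbasis, both laws of $(\theta/\sigma,\Sigma^{-1/2}x)$ are products of centered bivariate normal laws. If $a$ is the corresponding eigenvalue of $\sigma B\Sigma^{-1/2}$, the covariance matrices are
\[
\begin{pmatrix}1&a\\a&1+a^2\end{pmatrix}\qquad\text{and}\qquad\begin{pmatrix}1+a^2&a\\a&1\end{pmatrix}.
\]
Both have determinant one, and the Kullback--Leibler divergence is $a^4/2$. Sum over the coordinates and apply Pinsker's inequality.
\end{proof}

Let $d(\theta)$ be the left side in Theorem~\ref{thm:main}. Both experiments and both kernels commute with orthogonal transformations, so $d(\theta)$ depends only on $\|\theta\|$. Conditioning on $\Sigma$ shows that $\TV(P_\theta,P_{\theta'})\le C\|\theta-\theta'\|$, and the same holds for $(Q_\theta)$. Hence $d$ is $C$-Lipschitz. It suffices to treat $\theta_0\neq0$. Put $\sigma=\|\theta_0\|/\sqrt p$ and $\varepsilon=\sigma p^{1/4}=\|\theta_0\|p^{-1/4}$. We may assume $\varepsilon\le1$.

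Consider the following laws of $(\theta,Z)$. In the last three, $(\Sigma,Z)$ has its null distribution.
\[
\begin{array}{ll}
\mathbb L_0\colon\ \theta=\sigma\xi,\ Z\sim P_\theta;\qquad&\mathbb L_1\colon\ \theta=\sigma^2Y+\sigma\xi;\\[3pt]
\mathbb L_2\colon\ \theta=\sigma^2Y^d+\sigma\xi;&\mathbb L_3\colon\ \theta=\sigma^2\sqrt{pJ_p}\,u(Z)+\sigma\xi.
\end{array}
\]
Lemma~\ref{lem:reverse}, applied given $\Sigma$, yields $\TV(\mathbb L_0,\mathbb L_1)\le C\varepsilon^2$.

Given $Z$, the matrix $(K_{ij})$ has the same law as $(s_is_jK_{ij})$, where the $s_i$ are independent uniform signs. So in $\mathbb L_1$ we may replace $U^TY$ by $U^TY^d+v(s)$, where $v_i(s)=s_i\sum_{j\ne i}K_{ij}s_jw_j$. Apply Lemma~\ref{lem:signs} given $(\Sigma,Z)$, and then Lemma~\ref{lem:shell}. This gives
\begin{align*}
\TV(\mathbb L_1,\mathbb L_2)&\le C\sigma^2\,\mE_0\Big(\sum_iw_i^4\Big)^{1/2}\le C\varepsilon^2,\\
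\TV(\mathbb L_2,\mathbb L_3)&\le\sigma\,\mE_0\big\|Y^d-\sqrt{pJ_p}\,u(Z)\big\|\le C\varepsilon .
\end{align*}

We now treat white noise in the same way. For a precision $a>0$, let $\mathbb W_0(a)$ be the law of $(\theta,y)$ with $\theta=\sigma\xi$ and $y\sim\cN(\theta,a^{-1}I_p)$. Let $\mathbb W_1(a)$ be the law of
\[
\theta=\sigma^2\sqrt{pa}\,u+\sigma\xi,\qquad y=a^{-1/2}\chi u,
\]
where $u$ is an independent uniform unit vector. Apply Lemma~\ref{lem:reverse} with $B=I_p$ and $\Sigma=a^{-1}I_p$. Its law (ii) is $\mathbb W_1(a)$, except that $\chi$ appears in place of $\sqrt p$ in $\theta$. As $\mE(\chi-\sqrt p)^2\le2$, we obtain
\begin{equation}\label{eq:white}
\TV(\mathbb W_0(a),\mathbb W_1(a))\le a\varepsilon^2+\sigma\sqrt{2a}.
\end{equation}

Under $P_0$, $u(Z)$ is uniform on the sphere. So $\cK$, applied to the second component, maps $\mathbb L_3$ exactly to $\mathbb W_1(J_p)$. Conversely, $\cK'$ maps $\mathbb W_1(J_p)$ exactly to $\mathbb L_3$. Indeed, when $y/\|y\|=u$ is uniform, the matrix $O$ is Haar distributed and independent of $Z'$. Thus $OZ'\sim P_0$ is independent of $\xi$, and $u(OZ')=u$.

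Markov kernels contract total variation, so
\[
\mE\,d(\sigma\xi)=\TV(\cK\mathbb L_0,\mathbb W_0(J_p))+\TV(\mathbb L_0,\cK'\mathbb W_0(J_p))\le C\varepsilon .
\]
Since $d$ is radial and Lipschitz, $d(\theta_0)\le\mE\,d(\sigma\xi)+C\sigma\,\mE|\chi-\sqrt p|\le C\varepsilon$. \hfill$\square$

\subsection{Proofs of Theorem~\ref{thm:J} and Proposition~\ref{prop:J}}

Let $\Psi(f)=2\int fb_*\,dF-\int f^2\delta\,dF$. Polynomials are dense in $L^2(F)$, so the supremum of $\Psi$ over polynomials is $J$. For any square-integrable statistic $V$, possibly randomized,
\begin{equation}\label{eq:proj}
2\,\mE_0Y^TV-\mE_0\|V\|^2=pJ_p-\mE_0\|\bar Y-V\|^2 .
\end{equation}
For $V=f(S)x$ with $f$ a polynomial, the left side equals $2\mE\tr\{Bf(S)\}-\mE\tr\{\Sigma f(S)^2\}$. By \eqref{eq:LP} this is $p\Psi(f)+o(p)$. Hence $\liminf J_p\ge J$.

For the converse, pass to a subsequence along which $J_p$ tends to its upper limit, and fix $h\in(0,1]$. The functions in Proposition~\ref{prop:diag} are then bounded and Lipschitz uniformly in $p$. By the Arzel\`a--Ascoli and Weierstrass theorems, along a further subsequence they lie within $\sqrt h$ of one polynomial $f_1$ on $[0,L]$. Lemmas~\ref{lem:shell} and~\ref{lem:norm} give
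\[
\mE_0\|\bar Y-f_1(A)x\|^2\le Cph+o(p),
\]
with $C$ independent of $h$. For any polynomial $f$,
\[
Af(S)x=\frac NM\,Sf(S)x+\frac{x^Tf(S)x}{M}\,x .
\]
The scalar $x^Tf(S)x/M$ has bounded moments of all orders and converges in probability to $\gamma\int f\delta\,dF$. By induction on the degree, there is a polynomial $f_2$ such that $p^{-1/2}\|f_1(A)x-f_2(S)x\|\to0$ in every $L^k$. Taking $V=f_2(S)x$ in \eqref{eq:proj} yields $\limsup J_p\le\Psi(f_2)+Ch\le J+Ch$. Letting $h\to0$ proves Theorem~\ref{thm:J}.

\medskip
In Proposition~\ref{prop:J}(a), the lower bound comes from maximizing $\Psi$ over constants. The upper bound is the limit of $p^{-1}\mE_0\|Y\|^2\ge J_p$. The two coincide if $b(\tau)/\tau$ is constant $H$-almost everywhere.

Conversely, suppose the upper bound is attained. Then $\limsup p^{-1}\mE_0\|Y-f(S)x\|^2$ can be made arbitrarily small by the choice of a polynomial $f$, and so can $\limsup p^{-1}\mE\|K-f(S)\|_F^2$. Since $\|KS-SK\|_F\le2\|S\|\,\|K-f(S)\|_F$, Lemma~\ref{lem:norm} gives $p^{-1}\mE\|KS-SK\|_F^2\to0$. In the eigenbasis of $\Sigma$, $\mE S_{ij}^2=\tau_i\tau_j/N$ for $i\neq j$. The same limit therefore equals
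\[
\gamma\iint\Big\{\frac{b(\tau)}\tau-\frac{b(\tau')}{\tau'}\Big\}^2\tau\tau'\,dH(\tau)\,dH(\tau'),
\]
so $b(\tau)/\tau$ is constant $H$-almost everywhere.

For (b), note that $b_*=1$, that $\im m=\pi\gamma F'$ on $(0,\infty)$, and that $3|m|^2\im m=4(\im m)^3+\im(m^3)$. Hence
\[
\int_{t>0}\frac{dF}{\delta}=\frac{4\pi^2\gamma^2}3\int_0^\infty tF'(t)^3dt+\frac1{3\pi\gamma}\int_0^\infty\im\{t\,m(t)^3\}\,dt .
\]
For $\gamma\ne1$, the positive part of the support of $F$ is bounded away from zero. Off this set, $zm(z)^3$ is analytic except possibly at zero, and it is $O(|z|^{-2})$ at infinity. So the last integral is $\pi$ times the residue of $zm(z)^3$ at zero. For $\gamma<1$ the residue is $3\gamma(1-\gamma)^2\int t^{-1}dF=3\gamma(1-\gamma)\int\tau^{-1}dH$. For $\gamma>1$ it vanishes, and the atom of $F$ at zero contributes $(1-1/\gamma)/\delta(0)$. \hfill$\square$

\subsection{Proof of Theorem~\ref{thm:adapt}}

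\begin{lemma}\label{lem:filter}
Assume \textbf{C1}--\textbf{C3} with $b$ a polynomial. Uniformly in $\Sigma\in\cO_p$, with probability tending to one, the eigenvalues of $W$ lie in $[c,C]$, and the three quantities
\[
\hat t,\qquad p^{-1}\tr(WB),\qquad p^{-1}\tr(W\Sigma W)
\]
differ by at most $Cp^{-1/4}$. All three converge to $J$ in probability. For continuous $b$ and sufficiently slowly converging polynomial approximations, the same holds with $o(1)$ in place of $Cp^{-1/4}$.
\end{lemma}

\begin{proof}
The laws of these quantities do not depend on $\Sigma\in\cO_p$. Condition on $S'$ and its eigenbasis, and put $d_i=u_i^T\Sigma u_i$ and $b_i=u_i^TBu_i$. For nonrandom symmetric $V$,
\[
\mE[S_kVS_k]=\Sigma V\Sigma+\ell^{-1}\{\Sigma V\Sigma+\tr(\Sigma V)\Sigma\}.
\]
By induction, the second moment matrix of $S_k\cdots S_1u_i$ has trace at most $C(1+p/\ell)^k$, and it is within $C\ell^{-1}(1+p/\ell)^{k-1}$ of $\Sigma^ku_iu_i^T\Sigma^k$ in operator norm. So $\hat b_i$ and $\hat d_i$ are unbiased for $b_i$ and $d_i$, with variance at most $C(\log N)^D/N$. They are polynomials of bounded degree in Gaussian variables. By hypercontractivity, their eighth central moments are at most $C(\log N)^{4D}/N^4$. A union bound shows that, with probability tending to one,
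\begin{equation}\label{eq:holdout}
\max_i\big(|\hat b_i-b_i|+|\hat d_i-d_i|\big)\le p^{-1/4}.
\end{equation}
On this event the eigenvalues of $W$ lie in $[c,C]$. The three quantities are then within $Cp^{-1/4}$ of the bounded variable $t_*=p^{-1}\sum_ib_i^2/d_i$.

For every real $a$ we have $b_i^2/d_i\ge2ab_i-a^2d_i$. So for every polynomial $f$,
\[
t_*\ge2p^{-1}\tr\{Bf(S')\}-p^{-1}\tr\{\Sigma f(S')^2\}.
\]
The right side tends to $\Psi(f)$, because only $o(N)$ residuals were set aside. Hence $t_*\ge J-o_P(1)$. On the other hand, \eqref{eq:proj} with $V=Wx\,\mathbf 1\{\|W\|\le C\}$ gives $\mE t_*\le J_p+o(1)$. Therefore $t_*\to J$ in probability.

For a fixed polynomial, the probability bound for \eqref{eq:holdout} is uniform over all spectra satisfying \textbf{C1}. For continuous $b$, a diagonal argument thus gives approximations of degree $o(\log N)$ for which the left side of \eqref{eq:holdout} is $o_P(1)$. The rest of the argument is unchanged.
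\end{proof}

Under $P_0$, $x$ is independent of $W$ given $\Sigma$. Chebyshev's inequality and Lemma~\ref{lem:filter} give $\|Wx\|^2=p\hat t+O_P(p^{3/4})$ and $Y^TWx=p\hat t+O_P(p^{3/4})$. With $u=Wx/\|Wx\|$, it follows that
\begin{equation}\label{eq:radial}
\hat J\to J\ \text{in probability},\qquad Y^Tu=\sqrt{p\hat J}+O_P(p^{1/4}).
\end{equation}
Note also that $\hat y=\hat J^{-1/2}\chi u$.

Take any sequence with $0<\|\theta_0\|\le R_p$, and define $\sigma$ and $\varepsilon$ as in the proof of Theorem~\ref{thm:main}, so that $\varepsilon\to0$. We may pass from $\mathbb L_0$ to $\mathbb L_1$ at cost $o(1)$. Write $Y=(Y^Tu)u+Y^\perp$. By rotation invariance, $u$ is uniform and independent of $(\hat J,Y^Tu,\|Y^\perp\|)$. Given all of these, $Y^\perp$ is uniform on a sphere in $u^\perp$.

If $v,v'$ are independent and uniform on the sphere of radius $a$ in $\mR^{p-1}$, then adding $v$ to a standard normal vector changes its law by the $\chi^2$-divergence
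\[
\mE e^{v^Tv'}-1\le e^{a^4/(2p-2)}-1 .
\]
Since $\sigma^4\|Y\|^4/p=O_P(\varepsilon^4)$, deleting $Y^\perp$ from $\theta$ changes the law of $(\theta,\hat J,\hat y)$ by $o(1)$. By \eqref{eq:radial}, so does replacing $Y^Tu$ by $(p\hat J)^{1/2}$.

After these changes, $\hat J$ has the law of $J^\circ$, and given $\hat J$ the pair $(\theta,\hat y)$ has law $\mathbb W_1(\hat J)$. By \eqref{eq:white}, this may be replaced by $\mathbb W_0(\hat J)$ at cost $o(1)$. So the distance in the theorem, averaged over $\theta=\sigma\xi$, tends to zero. That distance depends only on $\|\theta\|$. When $\|\theta\|$ changes by $a$, it changes by at most $Ca+\mE\min(1,a\sqrt{J^\circ})$. It therefore tends to zero at $\theta_0$, and the case $\theta_0=0$ follows by continuity. \hfill$\square$

\subsection{Proof of Theorem~\ref{thm:sparse}}

\emph{Part (a).} Under the null hypothesis, $x$ and the residuals in group $D+2$ are independent and identically distributed, and they are independent of the function $\HC(\cdot)$. Hence the rank $p$-value is valid.

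\medskip\noindent
\emph{Part (b).} Fix any sequence $\Sigma\in\cO_p$, and put $\omega_j^2=(W\Sigma W)_{jj}$. Given $W$, $\ell\hat\omega_j^2/\omega_j^2$ has the $\chi^2_\ell$ law, so $\max_j|\hat\omega_j/\omega_j-1|=o_P(1)$. Condition on $W$ and the $\hat\omega_j$, within an event of probability $1-o(1)$ on which this and the conclusions of Lemma~\ref{lem:filter} hold with nonrandom $o(1)$ errors.

The correlation matrix of $Wz$, for $z\sim\cN(0,\Sigma)$, then has bounded norm. Let $\bar T_k(\theta)$ be the conditional mean of $T_k(x)$ given $\theta$. By Lemma~\ref{lem:counts}, the conditional variance is at most $C\bar T_k(\theta)$. Hence, for every $\theta$ and $k$,
\begin{equation}\label{eq:sqrt}
\mE\big[\{T_k(x)^{1/2}-\bar T_k(\theta)^{1/2}\}^2\bigm|\theta\big]\le C .
\end{equation}
The case $\theta=0$ applies to $z_*$ and to each $z$ in group $D+2$. It gives $\mP\{\HC(z)>\log^2p\}\le C/\log^3p$. By Markov's inequality, with probability tending to one, at most a fraction $1/(2\log p)$ of that group has $\HC(z)>\log^2p$. In view of \eqref{eq:sqrt}, it remains to find $k$ such that, with probability tending to one,
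\begin{equation}\label{eq:goal}
\bar T_k(\theta)^{1/2}-\bar T_k(0)^{1/2}\ge p^{c}.
\end{equation}

Choose $r'$ and $J'<J$ with $\rho(\eta)<r'<\min(rJ',1)$. Let $a_j=(WB)_{jj}^2/\omega_j^2$. Then $2(WB)_{jj}-\omega_j^2\le a_j\le C$, so the average of the $a_j$ is at least $J-o(1)$. Hence at least $cp$ indices have $a_j\ge J'$. With probability tending to one, at least $cp^{1-\eta}$ of them belong to the support of $\theta$.

The term $\sum_{i\ne j}(WB)_{ji}\theta_i$ is independent of $\theta_j$, with mean zero and variance at most $Cp^{-\eta}\log p$. So it exceeds one in modulus for only $o_P(p^{1-\eta})$ indices $j$ in the support. Thus, with probability tending to one, at least $cp^{1-\eta}$ indices satisfy
\[
|(WB\theta)_j|/\omega_j\ge\sqrt{2r'\log p}.
\]

Put $q=\min(4r',1)>r'$ and $k=\lceil q\log p\rceil$. A shift of the mean can only increase a two-sided normal tail probability, so the other indices do not decrease $\bar T_k$. Normal tail estimates give
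\[
\bar T_k(0)=p^{1-q+o(1)},\qquad\bar T_k(\theta)-\bar T_k(0)\ge p^{\beta+o(1)},\qquad\beta=1-\eta-(\sqrt q-\sqrt{r'})^2 .
\]
Therefore \eqref{eq:goal} holds if $\beta>(1-q)/2$. For $r'\le1/4$ this reads $r'>\eta-1/2$. It holds because $\rho(\eta)<r'\le1/4$ forces $\eta<3/4$. For $r'>1/4$ it reads $r'>(1-\sqrt{1-\eta})^2$. The right side equals $\rho(\eta)$ if $\eta\ge3/4$ and is below $1/4$ otherwise, so it holds as well.

\medskip\noindent
\emph{Part (c).} Restrict to $n_1\mu_1+n_2\mu_2=0$, so that the full data are equivalent to $Z$ with $N=n-1$. Draw $\Sigma$ uniformly from $\cO_p$. With $\Pi$ the prior in \textbf{SA}, it suffices to show that $\TV(P_0,\int P_\theta\,d\Pi)\to0$. With $\Pi$-probability tending to one, $\|\theta\|^2\le4rp^{1-\eta}\log p=o(\sqrt p)$. By Theorem~\ref{thm:main},
\[
\TV\Big(P_0,\int P_\theta\,d\Pi\Big)\le\TV\Big(Q_0,\int Q_\theta\,d\Pi\Big)+o(1).
\]
By Theorem~\ref{thm:J}, there is $r''<\rho(\eta)$ with $rJ_p\le r''$ for large $p$. For such $r''$, the total variation distance between $\cN(0,1)^{\otimes p}$ and
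\[
\big\{(1-p^{-\eta})\cN(0,1)+p^{-\eta}\cN(\sqrt{2r''\log p},1)\big\}^{\otimes p}
\]
tends to zero \citep{Ing97,DJ04,CJJ11}. The pair $(Q_0,\int Q_\theta\,d\Pi)$ is obtained from this pair by flipping signs at random, adding independent noise and rescaling. None of these operations increases the distance. \hfill$\square$

\appendix
\setcounter{lemma}{0}
\renewcommand{\thelemma}{A.\arabic{lemma}}

\section*{Appendix}
\subsection*{Technical tools}

The first lemma follows from the standard tail bound for the norm of a Gaussian matrix \citep[Theorem~4.4.5]{Ver18}.

\begin{lemma}\label{lem:norm}
Under \textbf{C1}--\textbf{C2} and $\theta=0$, there is a constant $L$ such that $\mE[\|A\|^k\mathbf 1\{\|A\|>L\}]\le C_ke^{-cp}$ for all $k\geq0$. The same holds for $S$.
\end{lemma}

\begin{lemma}\label{lem:poincare}
Fix $\Sigma$ and $\theta=0$. Let $G$ be a nonrandom symmetric matrix, with entries $G_{ij}$ in the eigenbasis of $A$. Let $\varphi$ be $C^1$ with compact support. Put $\varphi[s,t]=\{\varphi(s)-\varphi(t)\}/(s-t)$ and $\varphi[t,t]=\varphi'(t)$. Then
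\[
\var\tr\{G\varphi(A)\}\le\frac{2\|\Sigma\|}M\,\mE\sum_{i,j}(\lambda_i+\lambda_j)\,\varphi[\lambda_i,\lambda_j]^2G_{ij}^2 .
\]
\end{lemma}

\begin{proof}
By the Daleckii--Krein formula, the gradient of $\tr\{G\varphi(A)\}$ with respect to $A$ is the matrix $E$ with entries $\varphi[\lambda_i,\lambda_j]G_{ij}$ in the eigenbasis of $A$. The gradient with respect to the standard Gaussian matrix $\Sigma^{-1/2}Z$ is therefore $2M^{-1}\Sigma^{1/2}EZ$. Its squared norm is at most $4M^{-1}\|\Sigma\|\tr(EAE)$. Apply the Gaussian Poincar\'e inequality.
\end{proof}

\begin{lemma}\label{lem:signs}
Let $K$ be a fixed symmetric matrix, $w\in\mR^p$, and $s$ uniform on $\{\pm1\}^p$. Put $v_i(s)=s_i\sum_{j\ne i}K_{ij}s_jw_j$. Then the laws of $\sigma v(s)+\xi$ and $\xi$ are within $C\sigma^2\|K\|^2(\sum_iw_i^4)^{1/2}$ in total variation, for an absolute constant $C$.
\end{lemma}

\begin{proof}
We use the truncated second moment method. For an independent copy $s'$ of $s$,
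\[
\sigma^2v(s)^Tv(s')=\sum_{i\neq j}G_{ij}s_i's_j',\qquad G_{ij}=\sigma^2v_i(s)K_{ij}w_j\ \ (i\neq j),\qquad G_{ii}=0 .
\]
Put $a_i=\sum_{j\ne i}K_{ij}^2w_j^2=\mE v_i(s)^2$. The symmetric matrix $(K_{ij}^2)$ has row sums at most $\|K\|^2$, and hence norm at most $\|K\|^2$. Therefore
\[
t:=\mE\|G\|_F^2=\sigma^4\sum_ia_i^2\le\sigma^4\|K\|^4\sum_iw_i^4 .
\]
Fix $s$ with $\|G\|_F^2\le1/32$. Apply decoupling \citep[Theorem~6.1.1]{Ver18}, and then the bound $\cosh a\le e^{a^2/2}$ twice. With $\xi'$ an independent copy of $\xi$, this gives
\[
\mE_{s'}e^{\sigma^2v(s)^Tv(s')}\le\mE e^{4\xi^TG\xi'}=\det(I_p-16G^TG)^{-1/2}\le1+32\|G\|_F^2 .
\]
The likelihood ratio is $\Lambda=\mE_s\exp\{\sigma v(s)^T\xi-\sigma^2\|v(s)\|^2/2\}$. Let $\Lambda'\le\Lambda$ be the same expectation restricted to $\|G\|_F^2\le1/32$. Markov's inequality gives $\mE\Lambda'\ge1-32t$, and the last display gives $\mE\Lambda'^2\le1+32t$. So $\mE|\Lambda-1|\le\sqrt{96t}+32t$. Since $\TV\le1$, the claim follows.
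\end{proof}

\begin{lemma}\label{lem:counts}
Let $(g_1,\dots,g_p)$ be a Gaussian vector with correlation matrix $\Gamma$. For square-integrable $f_j(g_j)$, we have $\var\sum_jf_j(g_j)\le\|\Gamma\|\sum_j\var f_j(g_j)$.
\end{lemma}

\begin{proof}
Standardize the $g_j$ and expand each $f_j$ in Hermite polynomials. The terms of degree $k\ge1$ contribute a quadratic form in the $k$th Hadamard power of $\Gamma$. By Schur's inequality, that matrix has norm at most $\|\Gamma\|$.
\end{proof}

\end{document}
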